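# Decentralized Coded Caching for an Unknown Number of Users through Aligned Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new delivery scheme for decentralized caching networks whose caches are filled before the number $K$ of active users is known. All results are for the limit of large files. We show that every random linear prefetching rule that satisfies a balance condition supports the optimal rate of uncoded decentralized prefetching, for all $K$ at once. This removes the loss that MDS coded prefetching suffers at large $K$. It also gives a placement that attains the optimal uncoded *centralized* rate at any chosen number $L$ of users and is never worse than uncoded decentralized prefetching. With at least two files, another placement is strictly better than uncoded decentralized prefetching for every $K\ge2$, by $\Omega(1/(K\log^2K))$ at a fixed cache fraction in $(0,1)$. We also prove a converse for linear schemes that cache the same subspace of every file and attain the centralized rate at a corner point, when there are at least as many files as users. For half-library caches and $L=2$, one of our schemes meets it at every such $K\ge 2$.

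## I. Introduction

A caching network has a server with $N$ files and $K'$ users, each with room for $M$ files. The caches are filled first. Later, $K$ of the users each request a file, and the server answers over a broadcast link. Maddah-Ali and Niesen introduced a centralized scheme, in which the active users are known at placement [1], and a decentralized scheme, in which users fill their caches independently without knowing $K$ [2].

Yu, Maddah-Ali and Avestimehr found the optimal rates $R_{\mathrm{u,cen}}(K)$ and $R_{\mathrm{u,dec}}(K)$ of these two settings under uncoded prefetching [3]. Wei and Ulukus [4] went below $R_{\mathrm{u,dec}}(K)$ by encoding each file with an MDS code of rate $1/r$ before random caching; see also [5]. The parameter $r$ has to be tuned to $K$. For any fixed $r>1$ and $N\ge2$, their rate exceeds $R_{\mathrm{u,dec}}(K)$ once $K$ is large.

Stronger results are available when more is known at placement. Subspace coding reaches the centralized rate for three users [6]. In the hotplug model of Ma and Tuninetti [7], the number of active users is known but their identities are not. There, Tuninetti recently obtained the centralized rate through Reed–Solomon and Reed–Muller embeddings [8], [9]. If only $K'$ is known, the centralized placement for $K'$ users improves on $R_{\mathrm{u,dec}}$, but the gain vanishes as $K'$ grows [7], [8]. To our knowledge, no earlier placement that is independent of $K$ and $K'$ has been shown to gain at one value of $K$ without losing at another.

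This paper gives such placements. Our main tool is a delivery that achieves $R_{\mathrm{u,dec}}(K)$ for every balanced linear prefetching rule, even when no two caches have a symbol in common (Theorem 1). The server can then choose, after seeing $K$, between this delivery and one tailored to the rule. Theorem 2 gives the resulting rates, which improve on [4, Theorem 1]. The centralized rate at a single known $K$ is already in [9]. What is new is that the same cache contents carry guarantees for all $K$. Theorem 3 gives a converse for a class of linear schemes.

The delivery gives each user its own tensor factor, an idea from the repair of storage codes [10]. It makes a boundary loss vanish as in asymptotic interference alignment [11], and it handles repeated requests with the leaders of [3].

## II. System Model and Background

Each file has $F$ bits and each cache holds $MF$ bits. We write
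$$\mu=\frac MN\in(0,1),\qquad \rho=\frac{1-\mu}{\mu},\qquad J=\min\{N,K\},\qquad [n]=\{1,\dots,n\}.$$

A *placement* specifies, for each $F$, a distribution on caching functions. It may depend on $N$ and $M$, but not on $K$ or $K'$. The users draw their functions independently. As in [2]–[4], the draws of the active users are known during delivery.

A placement *achieves* the sequence $(R_K)_{K\ge1}$ if the following holds for every fixed $K$ and $\epsilon>0$. With probability tending to one as $F\to\infty$, every request vector $(d_1,\dots,d_K)$ can be served with at most $(R_K+\epsilon)F$ bits.

Achievable sequences are closed under convex combinations, by splitting the files. They are also closed under pointwise limits. To see this, let placement $i$ achieve $(R^i_K)$. Choose increasing thresholds $F_i$ such that, for $F\ge F_i$ and each $K\le i$, its load is at most $R^i_K+1/i$ with probability at least $1-1/i$. Then use placement $i$ when $F_i\le F<F_{i+1}$.

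For uncoded decentralized prefetching, the optimal rate is [3]
$$R_{\mathrm{u,dec}}(K)=\sum_{j=1}^J(1-\mu)^j=\rho\left(1-(1-\mu)^J\right).\tag{1}$$

Next consider the centralized placement for $L$ users. Write $L\mu=t+\theta$, with $t$ an integer and $0\le\theta<1$. A fraction $1-\theta$ of each file is divided evenly among the $t$-subsets of $[L]$, and the rest among the $(t+1)$-subsets. Each user stores the parts whose subsets contain it. By [3], any request vector with $\nu$ distinct files can be served with load $\sum_{j=1}^{\nu}h_{L,j}$, where
$$h_{L,j}=\frac{(1-\theta)\binom{L-t}{j}+\theta\binom{L-t-1}{j}}{\binom Lj}.\tag{2}$$
The optimal uncoded centralized rate is $R_{\mathrm{u,cen}}(K)=\sum_{j=1}^Jh_{K,j}$, and it is convex in $\mu$. For $N\ge K$, it is the linear interpolation of $K(1-\mu)/(1+K\mu)$ between integer values of $K\mu$.

Finally, let $r\ge1$ and $p=\mu/r$. The rate of [4, Theorem 1] can be written as
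$$R_{\mathrm{MDS}}(r,K)=\sum_{j=1}^K\delta_j\,\frac{\binom Kj-\binom{K-J}{j}}{\binom{K-1}{j-1}}.\tag{3}$$
Here $\delta_K,\delta_{K-1},\dots,\delta_1\ge0$ are chosen in this order, each as large as possible, subject to
$$\delta_j\le r\binom{K-1}{j-1}p^{j-1}(1-p)^{K-j+1},\qquad \sum_j\delta_j=1-\mu.$$

We always have $R_{\mathrm{MDS}}(r,K)\ge R_{\mathrm{u,cen}}(K)$. Indeed, put $\omega_i=K\delta_{i+1}/(K-i)$ for $0\le i<K$, and $\omega_K=\mu-\sum_{i<K}i\omega_i/K$. These weights form a distribution with mean $K\mu$, and (3) is the corresponding average of the centralized rates at the cache fractions $i/K$.

As $K\to\infty$, the $\delta_j$ concentrate at $j/K\approx p$, and the fraction in (3) is at most $N$. Hence
$$\lim_{K\to\infty}R_{\mathrm{MDS}}(r,K)=(1-\mu)\sum_{j=0}^{N-1}\left(1-\frac\mu r\right)^j.\tag{4}$$
For $r>1$ and $N\ge2$, this is larger than (1).

**Example 1.** Let $N=100$, $M=50$ and $r=2$. MDS coding lowers the rate from $3/4$ to $5/8$ when two users are active. When many users are active, it raises the rate from about $1$ to about $2$. ∎

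## III. Decentralized Coded Caching with Aligned Delivery

Throughout, $\mathbb F$ is a finite field of characteristic two with $q\ge4$ elements, and $\overline{\mathbb F}$ is its algebraic closure. We first show the idea in a small case.

**Example 2.** Let $\mu=1/2$, and cut the files into packets $(A,B)\in\mathbb F^2$. For each packet index, a user draws $c\in\mathbb F$ and stores $A+cB$ for every file. Two users with different coefficients are served by one symbol, the sum of what each holds of the other's request. For large $q$ this gives rate $1/2$ at $K=2$. However, serving $K$ users in pairs costs $K/4$.

Instead, group $2^K$ packets $W_n(x)$, $x\in\{0,1\}^K$, such that user $k$ drew the coefficient $c_k(x_k)$ for packet $x$, with $c_k(0)\ne c_k(1)$. Let $(\partial_kW)(x)$ be the sum of $W(x)$ and the packet obtained by flipping $x_k$. The server forms
$$X(x)=\sum_{l=1}^K(\partial_lW_{d_l})(x).$$

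User $k$ multiplies $X(x)$ by the row $(1,c_k(x_k))$. It can cancel every term with $l\ne k$, because $\partial_l$ does not change $x_k$. The remaining packet $(\partial_kW_{d_k})(x)$ is the same for both values of $x_k$. User $k$ therefore sees it through two independent rows and recovers it. This sum of two packets, together with the two cached symbols, determines both packets.

The $X(x)$ add up to zero, so one of them can be omitted. The rate is at most $1-2^{-K}$ for every $K$. ∎

We now extend this to general prefetching rules, cache sizes and requests. A *rule* is a list $G_1,\dots,G_m$ of $\mu e\times e$ matrices over $\mathbb F$ with full row rank, where $e$ is the packet length. Let $V_i$ be the row space of $G_i$ over $\overline{\mathbb F}$. The rule is *balanced* if
$$\frac1m\sum_{i=1}^m\dim(I\cap V_i)\le\mu\dim I\quad\text{for every subspace }I\subseteq\overline{\mathbb F}^{\,e}.\tag{5}$$
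Thus no part of a packet is cached more than its share. Repeating all matrices equally often does not change the distribution of a random member of the list.

We use the following known result on noncommutative rank [12, Section 1 and Theorem 1.5]. Let $B_1,\dots,B_n$ be square matrices of the same size over an algebraically closed field, with $\dim\sum_iB_iU\ge\dim U$ for every subspace $U$. Then $\sum_i\Gamma_i\otimes B_i$ is invertible for some $s$ and some $s\times s$ matrices $\Gamma_i$.

**Lemma 1.** *Consider a balanced rule. After repeating all its matrices equally often, there is a linear code $\mathcal C\subseteq\mathbb F^m$ of dimension $a=\mu m$ with the following property. If a codeword of packets $(w_1,\dots,w_m)\in\mathcal C\otimes\mathbb F^e$ satisfies $G_iw_i=0$ for all $i$, then it is zero.*

**Proof:** By repetition, assume that $a=\mu m$ is an integer. For $i\in[m]$ and $j\in[a]$, let $B_{ij}$ be the $m\times a$ block matrix with $G_i$ in block $(i,j)$ and zeros elsewhere. It is square of size $ae$.

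Given a subspace $U\subseteq(\overline{\mathbb F}^{\,e})^a$, let $U_0$ be the sum of its $a$ coordinate projections. Then $\sum_{i,j}B_{ij}U=\bigoplus_iG_iU_0$. By (5), its dimension is
$$\sum_i\left(\mu e-\dim(V_i\cap U_0^\perp)\right)\ge a\dim U_0\ge\dim U.$$
Hence some matrix $\sum_{i,j}\Gamma_{ij}\otimes B_{ij}$ is invertible. The entries of the $\Gamma_{ij}$ lie in a finite extension of $\mathbb F$. Viewing this extension as an $\mathbb F$-vector space and enlarging $s$, we may take them in $\mathbb F$.

This invertible map first encodes $as$ packets with the $ms\times as$ matrix $(\Gamma_{ij})$, and then applies $G_i$ to each packet in the $i$th group of $s$ outputs. So $(\Gamma_{ij})$ generates the required code for the list repeated $s$ times. ∎

Fix this code and an integer $Q\ge1$, and put $b=m-a$, so that $b/a=\rho$. For $0\le i\le Q+2$, let
$$c_i=b^ia^{Q+2-i},\qquad \mathcal H_i=(\mathbb F^m)^{c_i},\qquad \mathcal C_i=\mathcal C^{c_i}.$$
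An element of $\mathcal H_i$ is a list of $c_i$ words of length $m$. Choose a complement $\mathcal B_i$ of $\mathcal C_i$ in $\mathcal H_i$.

Since $bc_i=ac_{i+1}$, for $i\le Q+1$ there is a linear map
$$\partial:\mathcal H_i\to\mathcal H_{i+1}\quad\text{with kernel }\mathcal C_i\text{ and image }\mathcal C_{i+1}.\tag{6}$$
It computes the syndromes of the words, regroups their symbols into messages of length $a$, and encodes these with $\mathcal C$. Set $\partial=0$ on $\mathcal H_{Q+2}$. Then $\partial^2=0$ on $\mathcal H=\bigoplus_i\mathcal H_i$.

Let $\partial_k$ apply $\partial$ to the $k$th factor of $\mathcal H^{\otimes K}$. These operators commute. For $s\le Q+2$, define
$$\mathcal S_s=\bigoplus_{i_1+\dots+i_K=s}\mathcal H_{i_1}\otimes\dots\otimes\mathcal H_{i_K},\qquad \dim\mathcal S_s=\binom{s+K-1}{K-1}m^Ka^{K(Q+2)}\rho^s.\tag{7}$$
Every coordinate of $\mathcal H$ has a position in $[m]$ within its word. Every coordinate of $\mathcal H^{\otimes K}$ thus has a *position vector* in $[m]^K$. The scheme is given in Algorithm 1.

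**Algorithm 1: Linear prefetching with aligned delivery**

*Prefetching*

1. Cut every file into packets of $e$ symbols.
2. For each packet index, each user draws an independent uniform *label* $i\in[m]$. It stores $G_iw$ for the packet $w$ with that index in every file.

*Delivery* $(d_1,\dots,d_K)$

3. Choose a set $\mathcal U$ of leaders, consisting of one user for each distinct requested file.
4. Group the packet indices into as many blocks as possible. A block has one index for each coordinate of $\mathcal S_Q$, and the $K$ labels of that index equal the position vector of the coordinate. Send leftover requested data uncoded.
5. In each block, view the packets of file $n$ as an element $W_n\in\mathcal S_Q\otimes\mathbb F^e$, and compute
$$X=\sum_{k=1}^K\partial_kW_{d_k}\in\mathcal S_{Q+1}\otimes\mathbb F^e.\tag{8}$$
6. Split $X$ into $2^{|\mathcal U|}$ components, according to whether each leader's factor lies in $\bigoplus_i\mathcal B_i$ or in $\bigoplus_i\mathcal C_i$. Send all components except the one with every leader's factor in $\bigoplus_i\mathcal B_i$.

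The prefetching does not involve $K$, $Q$ or $\mathcal C$. The tensor structure is imposed in line 4, after the active users are known. The spaces $\mathcal H_i$ have different sizes so that (6) is possible when $a\ne b$.

**Theorem 1.** *For every balanced rule, the prefetching in Algorithm 1 achieves the sequence $(R_{\mathrm{u,dec}}(K))_{K\ge1}$.*

**Proof:** Fix $K$ and $Q$. All position vectors occur equally often in $\mathcal S_Q$, and the label vectors are independent and uniform on $[m]^K$. By the law of large numbers, the leftover fraction in line 4 tends to zero in probability.

*Decoding from $X$.* Let $\Phi_k$ multiply each packet with position vector $x$ by $G_{x_k}$. User $k$ holds $\Phi_kW_n$ for every $n$. For $l\ne k$, the operator $\partial_l$ forms scalar combinations of packets and preserves $x_k$, so $\Phi_k\partial_l=\partial_l\Phi_k$. User $k$ can therefore compute
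$$\Phi_kX+\sum_{l\ne k}\partial_l\Phi_kW_{d_l}=\Phi_k\partial_kW_{d_k}.$$

It remains to check that $\Phi_kW=0$ and $\Phi_k\partial_kW=0$ imply $W=0$. By (6), $\partial_kW$ consists of codewords along factor $k$. Lemma 1 gives $\partial_kW=0$. By (6) again, $W$ then consists of codewords along factor $k$, and Lemma 1 gives $W=0$.

*Recovering the omitted component.* By linearity, it suffices to show that a vector $X$ of the form (8) is zero if it lies entirely in the omitted component. For $u\in\mathcal U$, put $D_u=\sum_{k:d_k=d_u}\partial_k$. Then $X=\sum_uD_uW_{d_u}$. The $D_u$ commute, and $D_u^2=0$ in characteristic two. Hence $(\prod_uD_u)X=0$.

Expand this product. The term $(\prod_u\partial_u)X$ has every leader's factor in $\bigoplus_i\mathcal C_i$. Every other term leaves some leader's factor in $\bigoplus_i\mathcal B_i$. Thus $(\prod_u\partial_u)X=0$. Since $\partial$ is injective on $\mathcal B_0\oplus\dots\oplus\mathcal B_{Q+1}$, we get $X=0$.

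*Load.* The omitted component is a fraction $(1-\mu)^{|\mathcal U|}$ of $\mathcal S_{Q+1}$. By (7), the load of a block is
$$\frac{Q+K}{Q+1}\,\rho\left(1-(1-\mu)^{|\mathcal U|}\right).$$
Since $|\mathcal U|\le J$ and $Q$ can be arbitrarily large, the rate (1) is achieved. ∎

We can now state the main result.

**Theorem 2.** *Let $0<M<N$. Each of the following sequences is achieved, in the limit of large files, by a placement that depends on neither $K$ nor $K'$.*

*(a) For any $r\ge1$,*
$$R_K=\min\{R_{\mathrm{MDS}}(r,K),\,R_{\mathrm{u,dec}}(K)\}.$$

*(b) For any integer $L\ge1$,*
$$R^{(L)}_K=\begin{cases}\sum_{j=1}^{J}h_{L,j},&K\le L,\\[4pt] \min\left\{R_{\mathrm{u,dec}}(K),\ \frac KL\sum_{j=1}^Lh_{L,j}\right\},&K>L.\end{cases}$$
*This sequence satisfies $R^{(L)}_L=R_{\mathrm{u,cen}}(L)$, and $R^{(L)}_K\le R_{\mathrm{u,dec}}(K)$ for all $K$.*

*(c) For any probability distribution $(w_L)_{L\ge1}$, $R_K=\sum_Lw_LR^{(L)}_K$. If $N\ge2$, the distribution can be chosen so that*
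$$R_K\le R_{\mathrm{u,dec}}(K)-\frac{\kappa}{K\log^2K}\qquad\text{for all }K\ge2,\tag{9}$$
*where $\kappa>0$ depends only on $\mu$.*

*(d) If $M=N/2$, $R_1=1/2$ and $R_K=R_{\mathrm{u,dec}}(K-1)$ for all $K\ge2$.*

**Proof:** *(a)* Encode each packet with an MDS code of length $\lceil re\rceil$ and dimension $e$. Let the rule list all subsets of $\lfloor\mu e\rfloor$ coded symbols. Its cache fraction is $\mu_e=\lfloor\mu e\rfloor/e$.

A uniform subset can be drawn by first choosing $e$ coded symbols, which form a basis, and then choosing a subset of these. Given $I$, fix $\dim I$ coordinates in this basis that determine the vectors of $I$. Then $\dim(I\cap V_i)$ is at most the number of these coordinates that are chosen. This number has mean $\mu_e\dim I$, so the rule is balanced.

The server may thus use Theorem 1. It may also run the delivery of [4] on each packet, whose mean load tends to $R_{\mathrm{MDS}}(r,K)$ as $e\to\infty$. It uses the better of the two. Closure under limits gives (a).

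*(b)* The stated rates are continuous in $\mu$, so we may assume that $\mu$ is rational. Ordinary memory sharing between $t/L$ and $(t+1)/L$ violates (5). We therefore construct a rule that couples the two parts.

*The rule.* Let $\Lambda=\mathbb F[y_1,\dots,y_L]/(y_1^2,\dots,y_L^2)$. Its homogeneous part $\Lambda^j$ has dimension $\binom Lj$, and we set $\Lambda^{-1}=0$. In characteristic two, every linear form squares to zero, and the partial derivatives $\nabla_1,\dots,\nabla_L$ are well defined on $\Lambda$.

Choose integers $e,n_0>0$ and $n_1\ge0$ with $n_0\binom Lt=(1-\theta)e$ and $n_1\binom L{t+1}=\theta e$. Identify the space of linear functionals on a packet with
$$E=E_1\oplus E_0,\qquad E_1=(\Lambda^{t+1})^{n_1},\qquad E_0=(\Lambda^t)^{n_0}.$$
The labels are the pairs $(v,C)$, where $v\in\Lambda^1$ is nonzero and $C\in\mathbb F^{n_0\times n_1}$. The cached row space is
$$V(v,C)=\left\{(vf,\ Cf+vg):f\in(\Lambda^t)^{n_1},\ g\in(\Lambda^{t-1})^{n_0}\right\}.$$

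For a linear map $\chi:\Lambda^1\to\mathbb F^{n_0\times n_1}$, define an automorphism of $E$ by
$$S_\chi(z_1,z_0)=\Big(z_1,\ z_0+\sum_j\chi(y_j)\nabla_jz_1\Big).$$
The product rule gives $\sum_j\chi(y_j)\nabla_j(vf)=\chi(v)f+v\sum_j\chi(y_j)\nabla_jf$. Therefore
$$S_\chi V(v,C)=V(v,C+\chi(v)).\tag{10}$$
In particular, $V(v,C)$ has the same dimension as $V(v,0)$, namely $n_1\binom{L-1}t+n_0\binom{L-1}{t-1}=\mu e$.

*Balance.* Let $\beta(I)$ be the left side of (5) minus the right side. Then
$$\beta(I+I')+\beta(I\cap I')\ge\beta(I)+\beta(I').$$
So the sum of two maximizers of $\beta$ is a maximizer, and there is a unique largest maximizer $I^*$. It is invariant under every automorphism of $E$ that permutes the list.

Such automorphisms include the scalings, by nonzero elements of $\mathbb F$, of the variables and of the $n_0+n_1$ components. Take as a basis of $E$ the monomials placed in a single component. These are joint eigenvectors of the scalings, with distinct characters because $q\ge4$. Hence $I^*$ is spanned by basis vectors. Permutations of the variables, and of the components within $E_0$ or $E_1$, also permute the list. They act transitively on the basis vectors of each summand. Thus $I^*$ is one of $0$, $E_0$, $E_1$ and $E$, taken over $\overline{\mathbb F}$.

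If $E_1\ne0$, it is not invariant under all $S_\chi$, so (10) excludes it. Since $S_\chi$ fixes $E_0$ pointwise,
$$\dim(E_0\cap V(v,C))=\dim(E_0\cap V(v,0))=\tfrac tL\dim E_0.$$
Hence $\beta(E_0)\le0$. Also $\beta(0)=\beta(E)=0$. The rule is therefore balanced, and Theorem 1 applies.

*Delivery for $K\le L$.* Consider one packet index, with labels $(v_k,C_k)$. The $v_k$ are linearly dependent with probability at most $1/(q-1)$. In that case, send the requested packets uncoded.

Otherwise, extend them to a basis $v_1,\dots,v_L$ of $\Lambda^1$, and choose $\chi$ with $\chi(v_k)=C_k$ for $k\le K$. The products $v_T=\prod_{k\in T}v_k$ with $|T|=j$ form a basis of $\Lambda^j$. Those with $k\in T$ span $v_k\Lambda^{j-1}$. Place these products in the components of $E$ and apply $S_\chi$. By (10), we obtain a basis of $E$ in which user $k$ holds exactly the symbols with $k\in T$.

This is the centralized placement for $L$ users, applied to an invertible transform of the packet. Add $L-K$ dummy users that request $d_1$. The load is at most $\sum_{j\le J}h_{L,j}$.

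*Delivery for $K>L$.* Theorem 1 gives the first term of the minimum. For the second term, divide all but a vanishing fraction of the packet indices into groups of $L$ indices with identical label vectors. Consider the $K$ cyclic intervals of $L$ users. Each user belongs to $L$ of them, and asks for a different packet of the group in each. Treating the packets of a group as separate files, the preceding delivery serves each interval with at most $\sum_{j\le L}h_{L,j}$ packets. Intervals with dependent $v_k$ are served uncoded.

Letting $q\to\infty$ proves that $(R_K^{(L)})$ is achievable.

*Comparison with (1).* The function $\phi(s)=\binom{L-s}j/\binom Lj$ is convex on $\{0,\dots,L\}$, and $h_{L,j}$ is its linear interpolation at $L\mu$. If $B$ is binomial with parameters $L$ and $\mu$, Jensen's inequality gives
$$h_{L,j}\le\mathbb E\,\phi(B)=(1-\mu)^j.\tag{11}$$
This proves the last assertion of (b).

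*(c)* The mixture is achievable by the closure properties in Section II. For $L\ge2$, the gap in (11) at $j=2$ is
$$(1-\mu)^2-h_{L,2}=\frac{L\mu(1-\mu)-\theta(1-\theta)}{L(L-1)}.$$
The numerator equals $\mathbb E[(B-t)(B-t-1)]$, which is positive because $B$ takes at least three values. The gap is also asymptotic to $\mu(1-\mu)/L$. So it is at least $\kappa'/L$ for all $L\ge2$, where $\kappa'>0$ depends only on $\mu$.

Give weight $1/(i(i+1))$ to $L=2^i$, for $i\ge1$. For $K\ge2$, take $i=\lceil\log_2K\rceil$, so that $K\le 2^i<2K$. Since $J\ge2$, this component saves at least $\kappa'/(2Ki(i+1))$ relative to (1). By (b), no component loses. This proves (9).

*(d)* We use the standard action of a Clifford algebra on $\Lambda$, now with $P$ variables. A packet is an element $W\in\Lambda$. For each packet index, a user draws $\alpha\in\mathbb F^P$ uniformly, and then draws $\xi$ uniformly subject to $\alpha\cdot\xi=0$. It stores $\gamma W$, where
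$$\gamma=\sum_{j=1}^P(\alpha_j\nabla_j+\xi_jy_j).$$
The operator $\nabla_jy_l+y_l\nabla_j$ is the identity if $j=l$ and zero otherwise. Hence $\gamma^2=\alpha\cdot\xi=0$. The rank of $\gamma$ is thus at most half the packet length, as required.

Fix $K\ge2$. With probability tending to one as $P,q\to\infty$, the $K$ vectors $\alpha$ are independent and the scalar $\gamma_1\gamma_2+\gamma_2\gamma_1$ is nonzero. Indeed, this scalar is uniform on $\mathbb F$ once independent vectors $\alpha$ are given. The other packets are sent uncoded.

After a linear change of variables,
$$\gamma_k=\gamma_k'+z_k,\qquad \gamma'_k=\nabla_k+\sum_{l\le K}b_{kl}y_l,$$
where $b_{kk}=0$, $b_{12}+b_{21}\ne0$, and $z_k$ is a linear form in $y_{K+1},\dots,y_P$. Let $\varphi=\prod_{k\le K}(1+y_kz_k)$. Then $\varphi^2=1$ and $\nabla_k\varphi=z_k\varphi$, so $\gamma'_k(\varphi W)=\varphi\,\gamma_kW$. After replacing every packet $W$ by $\varphi W$, user $k$ therefore holds $\gamma'_kW$.

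The operator $\gamma_k'$ acts separately on the coefficients of the monomials in $y_{K+1},\dots,y_P$, and it exchanges even and odd degrees. So a packet splits into pieces of $2^{K-1}$ symbols, each an even or an odd polynomial in $y_1,\dots,y_K$. User $k$ holds the image of each piece under $\gamma'_k$.

For an odd piece, the server sends $X=\sum_ly_lW_{d_l}$. User $k$ decodes from
$$\gamma'_kX=W_{d_k}+\sum_ly_l\,\gamma'_kW_{d_l}.$$
For an even piece, the server first applies
$$\sigma=\nabla_1+\nabla_2+\sum_{k\le K}(b_{k1}+b_{k2})y_k.$$
We have $\sigma\gamma'_k+\gamma'_k\sigma=2(b_{k1}+b_{k2})=0$ and $\sigma^2=b_{12}+b_{21}\ne0$. Thus $\sigma W$ is an odd piece that determines $W$, and user $k$ can compute $\gamma'_k\sigma W$ from its cache. The same delivery applies.

If $\nu$ distinct files are requested, $X$ lies in the even part of an ideal generated by $\nu$ independent linear forms. Among the even polynomials, this part has codimension $2^{K-\nu-1}$ if $\nu<K$, and codimension $1$ if $\nu=K$. The load is therefore at most $1-2^{-\min\{N,K-1\}}=R_{\mathrm{u,dec}}(K-1)$. A single user is served by adding a dummy second user. Letting $P,q\to\infty$ completes the proof. ∎

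For comparison with (9), inequality (11) and convexity give
$$R_{\mathrm{u,dec}}(K)-R_{\mathrm{u,cen}}(K)\le\rho-\sum_{j=1}^Kh_{K,j}\le\frac{\rho}{1+K\mu}.$$
So for fixed $\mu$, the gain in (9) is within a factor $O(\log^2K)$ of the gain of the uncoded centralized scheme, which is redesigned for each $K$.

## IV. A Converse for Linear Schemes

Let $V$ be the $F$-dimensional space of binary linear functionals on a file. We call a scheme *separately linear* if two conditions hold:

- Each user $k$ stores the values of one subspace $V_k\subseteq V$, with $\dim V_k\le\mu F$, on every file.
- Each transmission is a linear function of the files.

All schemes in Section III are of this kind.

**Theorem 3.** *Let $L\le K\le N$, and let $t=L\mu$ be an integer. Suppose that a separately linear scheme achieves a sequence with $R_L\le R_{\mathrm{u,cen}}(L)=(L-t)/(t+1)$. Then*
$$R_K\ge\rho\left(1-\frac{(1-\mu)^{K-L}}{t+1}\right).\tag{12}$$

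**Proof:** Fix $\epsilon\in(0,1)$. For large $F$, there are draws $V_1,\dots,V_K$ such that all $K$ users can be served with load $R_K+\epsilon$, and any $L$ of them with load $R_L+\epsilon$.

Let user $k$ request file $k$, and set the unrequested files to zero. The transmitted functionals span a subspace $\mathcal X$ of a product of copies of $V$, with projections $\pi_n$. Since user $k$ decodes, there is a subspace $U_k\subseteq\mathcal X$ such that $\pi_nU_k\subseteq V_k$ for $n\ne k$, and $\pi_k$ induces an isomorphism $U_k\to V/V_k$.

*Step 1: A counting inequality.* Consider $L$ users, and put $g(I)=\sum_{k=1}^L\dim(I\cap V_k)$. Suppose that $A\subseteq B\subseteq V$, and that
$$g(I)-g(A)\le\lambda\dim(I/A)+\zeta\quad\text{whenever }A\subseteq I\subseteq B.$$
If $U'_k\subseteq\mathcal Y\subseteq V^L$ and $\pi_nU'_k\subseteq V_k$ for $n\ne k$, then
$$\sum_k\dim\frac{U'_k\cap B^L}{U'_k\cap A^L}\le(1+\lambda)\dim\frac{\mathcal Y\cap B^L}{\mathcal Y\cap A^L}+L\zeta.\tag{13}$$

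To prove this, enlarge $A^L$ to $B^L$ one coordinate at a time. At coordinate $n$, let $I$ be the sum of $A$ and the image under $\pi_n$ of the new intersection with $\mathcal Y$. That intersection grows in dimension by $\dim(I/A)$. The intersection with $U'_n$ grows by at most the same amount. For $k\ne n$, the intersection with $U'_k$ grows by at most $\dim(I\cap V_k)-\dim(A\cap V_k)$. Summing over $k$ and $n$ gives (13).

*Step 2: Any $L$ caches are nearly balanced.* We use a filtration of Harder–Narasimhan type [13]. Start from $A_0=0$. Until $V$ is reached, choose $A_i\supsetneq A_{i-1}$ to maximize
$$\lambda_i=\frac{g(A_i)-g(A_{i-1})}{f_i},\qquad f_i=\dim(A_i/A_{i-1}).$$
Then $L\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Also $\sum_if_i=F$ and $\sum_if_i\lambda_i\le tF$.

Take the delivery to these $L$ users, and let
$$s_i=\sum_k\dim\frac{U_k\cap A_i^L}{U_k\cap A_{i-1}^L}.$$
By (13) with $\zeta=0$, $\dim\mathcal X\ge\sum_is_i/(1+\lambda_i)$. Since $U_k\cap A_i^L$ injects into $A_i/(A_i\cap V_k)$,
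$$\sum_{l\le i}s_l\le\sum_{l\le i}(L-\lambda_l)f_l,$$
with equality at the last index. The weights $1/(1+\lambda_i)$ are nondecreasing, so summation by parts gives
$$\dim\mathcal X\ge\sum_if_i\,\psi(\lambda_i),\qquad\psi(\lambda)=\frac{L-\lambda}{1+\lambda}.$$

On $[0,L]$ we have
$$\psi(\lambda)\ge\psi(t)+\psi'(t)(\lambda-t)+\frac{(\lambda-t)^2}{(1+t)^2},$$
and $\psi'(t)<0$. Since $\dim\mathcal X\le(\psi(t)+\epsilon)F$, it follows that $\sum_if_i(\lambda_i-t)^2\le\eta^2F$, where $\eta=(1+t)\sqrt\epsilon$.

For any $I\subseteq V$, apply the maximality of $\lambda_i$ to $(I\cap A_i)+A_{i-1}$. Together with the Cauchy–Schwarz inequality, this gives
$$g(I)\le\sum_i\lambda_i\dim\frac{I\cap A_i}{I\cap A_{i-1}}\le t\dim I+\eta F.\tag{14}$$
This holds for every set of $L$ users. Hence the average of $\dim(I\cap V_k)$ over any set of at least $L$ users is at most $\mu\dim I+\eta F$.

*Step 3: Removing users.* Now take the delivery to all $K$ users. For $T\subseteq[K]$, let $\mathcal X_T=\mathcal X\cap\bigcap_{n\in T}\ker\pi_n$. Let $x_jF$ be the average of $\dim\mathcal X_T$ over $|T|=j$. Let $u_jF$ be the average of $\dim(U_k\cap\mathcal X_T)$ over $|T|=j$ and $k\notin T$.

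For $n\notin T$, the space $I=\pi_n\mathcal X_T$ has dimension $\dim\mathcal X_T-\dim\mathcal X_{T\cup\{n\}}$. The map $\pi_n$ is injective on $U_n$, and it sends $U_k\cap\mathcal X_T$ into $I\cap V_k$ for $k\ne n$. Averaging and using Step 2, we obtain for $0\le j<K-L$
$$u_j\le x_j-x_{j+1},\qquad u_j-u_{j+1}\le\mu(x_j-x_{j+1})+\eta.\tag{15}$$
For $|T|=K-L$, apply (13) and (14) with $\mathcal Y=\mathcal X_T$, $U'_k=U_k\cap\mathcal X_T$, $A=0$ and $B=V$. This gives
$$Lu_{K-L}\le(1+t)x_{K-L}+L\eta.\tag{16}$$

Put $\Delta=\rho-x_0$. Below, the constants in $O(\eta)$ depend only on $K$. Since $u_0\ge1-\mu$, the second inequality in (15) gives
$$u_j-\mu x_j\ge\mu\Delta-O(\eta),\qquad 0\le j\le K-L.\tag{17}$$
The first inequality in (15) then gives $x_{j+1}+\Delta\le(1-\mu)(x_j+\Delta)+O(\eta)$. Therefore
$$x_{K-L}+\Delta\le\rho(1-\mu)^{K-L}+O(\eta).$$
By (16) and (17), $t\Delta\le x_{K-L}+O(\eta)$. Hence $(t+1)\Delta\le\rho(1-\mu)^{K-L}+O(\eta)$. Since $x_0\le R_K+\epsilon$, letting $\epsilon\to0$ proves (12). ∎

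Under the assumptions of Theorem 3, we draw three conclusions.

- The rate $R_K^{(L)}$ meets (12) at $K=L+1$. For larger $K$, it is within $\rho(1-\mu)^{K-L}/(t+1)$ of (12).
- For $\mu=1/2$ and $L=2$, Theorem 2(d) meets (12) for every $2\le K\le N$.
- If $K>L$ and $K\mu$ is also an integer, then $R_K>R_{\mathrm{u,cen}}(K)$, because $(1-\mu)^{K-L}(1+K\mu)<1+L\mu$. So no separately linear scheme attains the centralized rate at both sizes.

## V. Numerical Results

### A. Varying the Number of Active Users

Table I evaluates the rates for $N=100$ and $M=50$. Every row except the last uses one placement for all $K$. The MDS scheme with $r=2$ is already worse than uncoded prefetching at $K=8$. Theorem 2(a) keeps all its gains and halves its limiting rate.

**Table I.** Rate versus $K$ for $N=100$ and $M=50$.

| Scheme | $K=2$ | $3$ | $4$ | $5$ | $6$ | $8$ | $K\to\infty$ |
|---|---|---|---|---|---|---|---|
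| Uncoded decentralized | 0.750 | 0.875 | 0.938 | 0.969 | 0.984 | 0.996 | 1.000 |
| MDS [4], $r=2$ | 0.625 | 0.703 | 0.836 | 0.890 | 0.915 | 1.042 | 2.000 |
| Theorem 2(a), $r=2$ | 0.625 | 0.703 | 0.836 | 0.890 | 0.915 | 0.996 | 1.000 |
| Theorem 2(b), $L=4$ | 0.667 | 0.667 | 0.667 | 0.833 | 0.984 | 0.996 | 1.000 |
| Theorem 2(d) | 0.500 | 0.750 | 0.875 | 0.938 | 0.969 | 0.992 | 1.000 |
| Uncoded centralized | 0.500 | 0.667 | 0.667 | 0.750 | 0.750 | 0.800 | 1.000 |

### B. Varying the Cache Size

Table II considers $N=20$ with four expected users. For $M=12$, the choice recommended in [4] is $r\approx1.5$. It gives rate $0.570$ if four users arrive, and about $1$ if many arrive. Theorem 2(b) with $L=4$ lowers these rates to $0.500$ and $0.667$.

**Table II.** Rates at $K=4$ and as $K\to\infty$, in this order, for $N=20$.

| Scheme | $M=5$ | $M=10$ | $M=12$ | $M=15$ |
|---|---|---|---|---|
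| Uncoded decentralized | 2.051, 2.990 | 0.938, 1.000 | 0.650, 0.667 | 0.332, 0.333 |
| MDS [4], $r=1.5$ | 1.883, 4.383 | 0.815, 1.500 | 0.570, 1.000 | 0.302, 0.500 |
| Theorem 2(b), $L=4$ | 1.500, 2.990 | 0.667, 1.000 | 0.500, 0.667 | 0.250, 0.333 |

## VI. Conclusion

For large files, aligned delivery lets every balanced linear prefetching rule match uncoded decentralized prefetching at all numbers of users. Coded prefetching can therefore reach the uncoded centralized rate at a chosen size without falling behind that baseline elsewhere. With at least two files, it can also beat the baseline at every $K\ge2$ simultaneously. The file size that our delivery needs grows at least exponentially in $K$. Reducing it remains open, as does the question of whether a logarithmic factor in (9) is necessary.
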